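\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\GD}{\mathsf{OGD}}
\newcommand{\gap}{\vspace{0.1in}}
\def\pf{\noindent{\bf Proof:}~}
\def\eop{\hfill\rule{2.0mm}{2.0mm}}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}
\title{{\sc An Elementary Derivation of the Essential Best and Average Rates of Exact Line Search Gradient Descent}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{\bf Abstract:}
On a strictly convex quadratic, the rate of convergence (ROC) of gradient descent with exact line search depends on the initial vector. T.~Yu found the essential infimum of this rate by combining Akaike's two-cycle theorem with the theorem of center and stable manifolds, and deduced how the average ROC behaves when the Hessian is ill-conditioned. We give a short, self-contained proof of Yu's results that needs neither theorem. It rests on one identity, which shows that the \emph{product} of the weights that the normalized gradient places on the two extremal eigenvalues never decreases. The limit of this product determines the ROC, and its monotonicity also supplies the invariant region needed to show that the lower bound on the ROC is sharp.

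\section{Introduction}
Gradient descent (GD) with exact line search is known for zigzagging. In 1959 Akaike \cite{Akaike} made this precise for quadratic objectives: the normalized gradients approach a two-cycle supported on the two extremal eigenvalues. He also bounded the rate of convergence from below, under a hypothesis on the entire orbit. Yu \cite{Yu} proved that this bound holds for almost every initial vector and is exactly the essential infimum of the rate. The purpose of this article is to prove Yu's theorem, in full and from the definitions, by a simpler argument.

\subsection{Background materials}
After a rigid change of coordinates, a strictly convex quadratic is, up to an additive constant,
\[
f(x)=\tfrac12 x^TAx,\qquad A={\rm diag}(\lambda_1,\ldots,\lambda_n),\qquad \lambda_1\geq\cdots\geq\lambda_n>0 .
\]
We assume $\lambda_1>\lambda_n$ and put $a=\lambda_n/\lambda_1={\rm cond}(A)^{-1}$. Eigenvalues may be repeated. The index $i$, or the eigenvalue $\lambda_i$, is called \emph{intermediate} if $\lambda_1>\lambda_i>\lambda_n$.

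Exact line search generates $x^{(k+1)}=\GD(x^{(k)})$, where $\GD(0)=0$ and otherwise
\begin{equation}\label{eq:GD}
\GD(x)=x-\frac{x^TA^2x}{x^TA^3x}\,Ax .
\end{equation}
Expanding the square of the norm $\|x\|_A=\sqrt{x^TAx}$ gives the \textbf{shrinking factor}
\begin{equation}\label{eq:rho}
\rho(x):=\frac{\|\GD(x)\|_A}{\|x\|_A}=\sqrt{1-\frac{(x^TA^2x)^2}{(x^TAx)(x^TA^3x)}} .
\end{equation}

\begin{definition}
The ROC from the initial vector $x^{(0)}\neq0$ is
\[
\rho^\ast(x^{(0)})=\limsup_{k\to\infty}\big(\|x^{(k)}\|_A/\|x^{(0)}\|_A\big)^{1/k}.
\]
The average ROC is $\int\rho^\ast\,d\mu$, where $\mu$ is the uniform probability measure on $\bS^{n-1}$.
\end{definition}
The classical worst case ROC, given by the Kantorovich inequality, is $(1-a)/(1+a)$.

\subsection{Main results}
The following two statements are Theorems 1.2 and 1.3 of \cite{Yu}. When $A$ has an intermediate eigenvalue, set
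\[
\delta=\min_{i\ {\rm intermediate}}\frac{|2\lambda_i-\lambda_1-\lambda_n|}{\lambda_1-\lambda_n}\in[0,1),
\qquad B=\frac{4(1+\delta^2)}{1-\delta^2}.
\]

\begin{theorem}[Yu]\label{thm:Main}
Fix $n$ and let ${\rm cond}(A)\to\infty$.
(i) Along matrices with exactly two distinct eigenvalues, the average ROC tends to $0$.
(ii) Along matrices with an intermediate eigenvalue that stays uniformly away from the extremal ones, in the sense that $\delta\leq\delta_0<1$, the average ROC and the worst case ROC both tend to $1$.
\end{theorem}

Part (ii) is a consequence of the principal result:

\begin{theorem}[Yu]\label{thm:Bound}
Whenever $A$ has an intermediate eigenvalue,
\begin{equation}\label{eq:Bound}
\essinf_{x\in\bS^{n-1}}\rho^\ast(x)=\frac{1-a}{\sqrt{(1+a)^2+Ba}} .
\end{equation}
\end{theorem}

Beyond elementary analysis, our proofs use just one fact: the zero set of a non-zero real polynomial has Lebesgue measure zero.

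\begin{remark}\normalfont
The proof in \cite{Yu} takes Akaike's two-cycle theorem as given. It then computes the Jacobian at the two-cycles, applies a center-stable manifold theorem for maps that need not be invertible, and shows that preimages of null sets are null. The two-cycle theorem has itself been reproved several times \cite{Forsythe,PWZ,GS,FLT}. The short treatment in \cite{FLT}, for example, starts from a monotone variance, as Akaike does, and shows that the even iterates have a connected limit set, that each limit point involves two eigenvalues, and that only finitely many such points are possible. It then remains to identify the two eigenvalues.

We use a different monotone quantity. Lemma~\ref{lem:Product}, which is a two-line computation, shows directly that all intermediate weights tend to zero. This is the only global information we need. We know of no earlier appearance of the lemma. Its algebraic input is the identity behind the Bhatia--Davis variance inequality \cite{BD}. A related device is used by Colbrook, Stepaniants and Townsend \cite[Lemma 2.2]{CST}, who study restarted conjugate gradients through eventually monotone combinations of the logarithms of the weights.
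\end{remark}

\begin{remark}\normalfont
The idea of examining the two-step multiplier of an intermediate weight is not ours; see \cite[\S5]{PWZ} and \cite[\S2]{CST}. Claim II in Section~\ref{sec:Bound} is Akaike's conditional bound \cite[Theorem 3]{Akaike}, also presented in \cite[Lemma 3.5]{NSZ}. Claim III is a finite-dimensional form of the stability theorem of Pronzato, Wynn and Zhigljavsky \cite[Theorem 5(iii)]{PWZ}; an earlier local convergence result of Zhuk is described in \cite[\S1.3]{CST}. We derive both claims from Lemma~\ref{lem:Product}. Zero sets of polynomials also appear in \cite{Yu}, where the polynomial comes from a Jacobian determinant. In Claim I we apply them directly to Akaike's hypothesis on the orbit, and this makes invariant manifolds unnecessary.
\end{remark}

\noindent{\bf Organization of the proofs.}
Section~\ref{sec:T} proves the product identity and expresses the ROC through the limit of the product. Theorem~\ref{thm:Main}(i) is proved in Section~\ref{sec:Two}, and the remaining assertions in Section~\ref{sec:Bound}.

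\section{A Monotonicity Property of Akaike's $T$}\label{sec:T}
\noindent{\bf Akaike's map $T$.}
Let $\triangle$ be the simplex of probability vectors in $\bR^n$. Following \cite{Akaike}, attach to $x\neq0$ the weights $p=\sigma(x)\in\triangle$ of its gradient, and, as in \cite{Yu}, rescale the spectrum to $[0,1]$:
\[
p_i=\frac{\lambda_i^2x_i^2}{\sum_j\lambda_j^2x_j^2},\qquad \alpha_i=\frac{\lambda_i-\lambda_n}{\lambda_1-\lambda_n}.
\]
The rescaled spectrum has mean and variance
\[
m(p)=\sum_i p_i\alpha_i,\qquad v(p)=\sum_ip_i\,(\alpha_i-m(p))^2 .
\]
The step size in \eqref{eq:GD} is $1/\bar\lambda$, where $\bar\lambda=\sum_ip_i\lambda_i=\lambda_n+(\lambda_1-\lambda_n)m$. So one step multiplies $x_i$ by $(m-\alpha_i)(\lambda_1-\lambda_n)/\bar\lambda$. If $v(p)>0$, it follows that $\GD(x)\neq0$ and $\sigma(\GD(x))=T(p)$, where
\begin{equation}\label{eq:T}
T(p)_i=p_i\,\frac{(\alpha_i-m(p))^2}{v(p)} .
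\end{equation}
The shrinking factor \eqref{eq:rho} is a continuous function of $p$, which we also call $\rho$:
\begin{equation}\label{eq:rhop}
\rho(p)^2=1-\Big(\sum_ip_i\lambda_i\Big)^{-1}\Big(\sum_ip_i/\lambda_i\Big)^{-1}.
\end{equation}

\gap
\noindent{\bf The product of the extremal weights.}
Let $p_+=\sum_{\alpha_i=1}p_i$ and $p_-=\sum_{\alpha_i=0}p_i$ be the total weights on $\lambda_1$ and $\lambda_n$. Define
\[
q(p)=p_+p_-\in[0,\tfrac14],\qquad r(p)=\sum_i d_i\,p_i,\quad\mbox{where } d_i=\alpha_i(1-\alpha_i).
\]
Since $d_i$ is positive for intermediate $i$ and zero otherwise, $r$ measures the intermediate weight. We work on $\mathcal D=\{p\in\triangle: q(p)>0\}$, which contains $\sigma(x)$ whenever $x_1x_n\neq0$. From $m\geq p_+$ and $1-m\geq p_-$ we get
\begin{equation}\label{eq:vq}
v\;\geq\; p_+(1-m)^2+p_-m^2\;\geq\; q\,(1-m)+q\,m\;=\;q ,
\end{equation}
so $T$ is defined and continuous on $\mathcal D$.

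\begin{lemma}[Product identity]\label{lem:Product}
For every $p\in\mathcal D$,
\begin{equation}\label{eq:Product}
q(T(p))=q(p)\Big(1+\frac{r(p)}{v(p)}\Big)^2 .
\end{equation}
\end{lemma}
\pf
Adding $v=\sum_ip_i\alpha_i^2-m^2$ and $r=m-\sum_ip_i\alpha_i^2$ gives $v+r=m(1-m)$. Now multiply $T(p)_+=p_+(1-m)^2/v$ by $T(p)_-=p_-m^2/v$.
\eop

\gap
In particular, $T$ never decreases $q$, and maps $\mathcal D$ into itself. For $p\in\mathcal D$ write $p^{(k)}=T^k(p)$, and let $q_k,r_k,v_k$ be the values of $q,r,v$ at $p^{(k)}$. The sequence $q_k$ is non-decreasing and bounded, with limit
\begin{equation}\label{eq:Q}
Q(p):=\lim_{k\to\infty}q_k=q(p)\prod_{k\geq0}\Big(1+\frac{r_k}{v_k}\Big)^2\in(0,\tfrac14].
\end{equation}
The factors of this product must tend to $1$, and $v_k\leq1$. Therefore
\begin{equation}\label{eq:r}
r_k\to0 .
\end{equation}

\gap
\noindent{\bf Passing to the limit.}
Applying \eqref{eq:T} twice gives
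\begin{equation}\label{eq:h}
T^2(p)_i=h_i(p)\,p_i,\qquad h_i(p):=\frac{(\alpha_i-m(p))^2\,(\alpha_i-m(T(p)))^2}{v(p)\,v(T(p))},
\end{equation}
and $h_i$ is continuous on $\mathcal D$. In view of \eqref{eq:r}, we evaluate $h_i$ and $\rho$ on
\[
\mathcal E=\{p\in\mathcal D: r(p)=0\}.
\]
A point $p\in\mathcal E$ has $(p_+,p_-)=(s,1-s)$ for some $s\in(0,1)$. Then
\begin{equation}\label{eq:swap}
m(p)=s,\qquad v(p)=q(p)=s(1-s),\qquad T(p)\in\mathcal E,\qquad T(p)_+=1-s .
\end{equation}
Moreover $(\alpha_i-s)(\alpha_i-1+s)=q-d_i$, and the product of the two sums in \eqref{eq:rhop} is
\[
\big(s+(1-s)a\big)\big(s+(1-s)/a\big)=1+q\,(1-a)^2/a .
\]
Hence
\begin{equation}\label{eq:onE}
h_i=\Big(1-\frac{d_i}{q}\Big)^2\quad\mbox{and}\quad \rho=R(q)\quad\mbox{on }\mathcal E,
\qquad\mbox{where } R(t):=\frac{1-a}{\sqrt{(1-a)^2+a/t}} .
\end{equation}
The function $R$ is continuous and increasing on $(0,\frac14]$, and $R(\frac14)=(1-a)/(1+a)$.

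\begin{proposition}\label{prop:Limit}
If $p=\sigma(x)\in\mathcal D$, then
\[
\rho^\ast(x)=R(Q(p))\qquad\mbox{and}\qquad \lim_{k\to\infty}h_i(p^{(k)})=\Big(1-\frac{d_i}{Q(p)}\Big)^2\quad\mbox{for all } i.
\]
\end{proposition}
\pf
The orbit stays in the compact subset $\{q\geq q_0\}$ of $\mathcal D$. By \eqref{eq:Q} and \eqref{eq:r}, each of its cluster points lies in $\mathcal E$ and has $q=Q(p)$. By \eqref{eq:onE}, the continuous functions $h_i$ and $\rho$ take the values $(1-d_i/Q(p))^2$ and $R(Q(p))$ at every cluster point, so they converge to these values along the orbit. Finally, $(\|\GD^k(x)\|_A/\|x\|_A)^{1/k}$ is the geometric mean of $\rho(p^{(0)}),\ldots,\rho(p^{(k-1)})$, so it also tends to $R(Q(p))$.
\eop

\section{Two Distinct Eigenvalues and Proof of Theorem~\ref{thm:Main}(i)}\label{sec:Two}
Without intermediate eigenvalues $r$ vanishes identically, so $Q=q$. Let $x\in\bS^{n-1}$ with $x_1x_n\neq0$, and let $p=\sigma(x)$. Then $q(p)\leq p_-\leq\lambda_n^2/(\lambda_1^2x_1^2)=a^2/x_1^2$, and Proposition~\ref{prop:Limit} gives
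\[
\rho^\ast(x)=R(q(p))\leq\sqrt{q(p)/a}\leq\sqrt a/|x_1| .
\]
Whatever the multiplicities, the average ROC is therefore at most $\int\min\{1,\sqrt a/|x_1|\}\,d\mu(x)$. This tends to $0$ as $a\to0$, by dominated convergence.
\eop

\section{Proof of Theorem~\ref{thm:Bound} and Theorem~\ref{thm:Main}(ii)}\label{sec:Bound}
Assume that $A$ has an intermediate eigenvalue. As $4d_i=1-(2\alpha_i-1)^2$, we have
\[
d:=\max_i d_i=\frac{1-\delta^2}{4}\in(0,\tfrac14].
\]
Since $2/d=4+B$, the right-hand side of \eqref{eq:Bound} equals $R(d/2)$. By Proposition~\ref{prop:Limit}, Theorem~\ref{thm:Bound} is thus equivalent to
\begin{equation}\label{eq:Goal}
\essinf_{x\in\bS^{n-1}}Q(\sigma(x))=d/2 .
\end{equation}
We obtain this from three claims.

\gap
\noindent{\bf Claim I}: For almost every $x\in\bS^{n-1}$, the orbit of $p=\sigma(x)$ has $p_i^{(k)}>0$ for all $i$ and $k$.

\gap
\noindent{\bf Claim II}: If $p_i^{(k)}>0$ for all $i$ and $k$, then $Q(p)\geq d/2$.

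\gap
\noindent{\bf Claim III}: The function $Q:\mathcal D\to\bR$ is continuous at every $\bar p\in\mathcal E$ with $q(\bar p)>d/2$.

\gap
Claims I and II give ``$\geq$'' in \eqref{eq:Goal}. For the reverse inequality, let $z_s$, $0<s<1$, be the unit vector in the direction of
\[
\big[\sqrt s/\lambda_1,\;0,\ldots,0,\;\sqrt{1-s}/\lambda_n\big]^T .
\]
Then $\sigma(z_s)=[s,0,\ldots,0,1-s]^T\in\mathcal E$, and $Q(\sigma(z_s))=s(1-s)$ by \eqref{eq:swap}. Given $t>d/2$, choose $s$ with $d/2<s(1-s)<t$; this is possible because $d/2<1/4$. By Claim III, $Q\circ\sigma<t$ on a neighborhood of $z_s$ in $\bS^{n-1}$, and this neighborhood has positive measure. So \eqref{eq:Goal} holds once the claims are established.

\gap
\noindent{\bf Proof of Claim I.}
On $\Omega=\{x\in\bR^n:x_1x_n\neq0\}$ consider $M_k(x)=m(T^k(\sigma(x)))$. It is computed from $x$ by finitely many arithmetic operations, and by \eqref{eq:vq} and Lemma~\ref{lem:Product} none of the divisors vanishes on $\Omega$. So $M_k$ is a quotient of polynomials whose denominator has no zero in $\Omega$. It is not constant, since \eqref{eq:swap} shows that $M_k(z_s)$ is $s$ for even $k$ and $1-s$ for odd $k$. Each set $\{x\in\Omega:M_k(x)=\alpha_i\}$ is therefore contained in the zero set of a non-zero polynomial, and is null.

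The union of these countably many sets and the coordinate hyperplanes is a null cone in $\bR^n$, so it meets $\bS^{n-1}$ in a $\mu$-null set. For $x$ outside this cone all the weights are positive initially, and by \eqref{eq:T} they remain positive.
\eop

\gap
\noindent{\bf Proof of Claim II.}
Choose $i$ with $d_i=d$. If $Q(p)<d/2$, then by \eqref{eq:h} and Proposition~\ref{prop:Limit},
\[
p_i^{(k+2)}/p_i^{(k)}\;\longrightarrow\;\big(d/Q(p)-1\big)^2>1 .
\]
This forces $p_i^{(k)}\to\infty$, whereas $p_i^{(k)}\leq1$.
\eop

\gap
\noindent{\bf Proof of Claim III.}
Fix $c$ with $d/2<c<q(\bar p)$, and let $h=\max\{h_i: i\mbox{ intermediate}\}$. On the compact set $\{q\geq c,\ r=0\}$ we have $0<d_i/q<2$ for all intermediate $i$. So by \eqref{eq:onE} there is a constant $\theta\in(0,1)$ such that $h<\theta$ on this set. Thus $r$ has no zero on the compact set $\{q\geq c,\ h\geq\theta\}$, and exceeds some $\varepsilon>0$ there. In other words,
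\[
h<\theta\quad\mbox{on}\quad U:=\{p\in\triangle:\ q(p)\geq c,\ r(p)\leq\varepsilon\}.
\]
For $p\in U$ it follows that
\[
r(T^2(p))=\sum_id_i\,h_i(p)\,p_i\leq\theta\,r(p).
\]
Since $T$ never decreases $q$, this also shows that $T^2(U)\subset U$.

Both $\bar p$ and $T(\bar p)$ satisfy $q>c$ and $r=0$. So for $p$ close enough to $\bar p$, both $p$ and $T(p)$ belong to $U$, and therefore $r_{k+2}\leq\theta r_k$ for all $k\geq0$. Also $v_k\geq q_k\geq c$ by \eqref{eq:vq}. Using $1+u\leq e^u$ in \eqref{eq:Q} and summing two geometric series, we obtain
\[
q(p)\;\leq\;Q(p)\;\leq\;q(p)\exp\left(\frac{2\,\big[r(p)+r(T(p))\big]}{c\,(1-\theta)}\right).
\]
As $p\to\bar p$, both bounds tend to $q(\bar p)=Q(\bar p)$. This proves Claim III, and with it Theorem~\ref{thm:Bound}.
\eop

\gap
\noindent{\bf Proof of Theorem~\ref{thm:Main}(ii).}
By Theorem~\ref{thm:Bound},
\[
\frac{1-a}{\sqrt{(1+a)^2+Ba}}\;\leq\;\mbox{average ROC}\;\leq\;\mbox{worst case ROC}\;\leq\;1 .
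\]
If $\delta\leq\delta_0<1$, then $B$ stays bounded, and the left-hand side tends to $1$ as $a\to0$.
\eop

\section{Conclusion and Open Questions}
The identity \eqref{eq:Product} serves both the global and the local parts of the analysis. It sends the intermediate weights to zero along every orbit in $\mathcal D$, it prevents an orbit from leaving the region $q\geq c$, and it bounds the growth of $q$ in terms of the intermediate weights. The argument also gives the whole essential range of the ROC in the presence of an intermediate eigenvalue. By Claim III, $\rho^\ast$ takes each value in $(R(d/2),R(1/4)]$ at a point of continuity, so the support of its distribution is the full interval from \eqref{eq:Bound} to $(1-a)/(1+a)$.

We have not determined the distribution on this interval; numerical evidence can be found in \cite{PWZ,Yu}. Nor have we addressed the extension to general strongly convex objectives proposed in \cite{Yu}. There a component of the gradient that vanishes at one step can reappear at the next, and it would be interesting to know whether an approximate form of \eqref{eq:Product} still controls the rate.

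\end{document}
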